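\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\sketch}{\boldsymbol{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{Higher-order spectral estimation from simulations via optimal sketching}
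\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the output of a simulation can be compressed if its time correlation function of order $k\ge3$ is to be recovered at all lags. For $T$ time steps, bounded data and fixed accuracy, we construct a linear sketch with $T^{1-1/(k-1)+o(1)}$ measurements in total. It works for any number of particles and makes no statistical assumption. We prove that no one-pass algorithm achieves a smaller exponent, and that subsampling needs on the order of $T^{1-1/k}$ samples. Sketching therefore gains exactly one order over subsampling. For the triple correlation, whose Fourier transform is the bispectrum, the cost falls from $T^{2/3}$ to $T^{1/2+o(1)}$. The bounds also match in their dependence on the accuracy.
\end{abstract}

Huang and Becker~\cite{HB} showed that a simulation need not be stored in order to estimate its autocorrelation and power spectrum. A random projection of each time step is enough, and in their experiments it is far more accurate than subsampling. Their argument goes through the covariance matrix, and they close by asking whether stronger estimators can be found without it.

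The covariance matrix confines the method to second-order statistics. The nonlinear behavior that motivates many simulations appears at higher order. The bispectrum measures the coupling of wave triads~\cite{KP}, and multi-time correlations measure dynamic heterogeneity in glass-forming liquids~\cite{KS}. Storage is also a harder problem there, since a correlation function of order $k$ has about $T^{k-1}$ values. This article asks whether sketching still beats subsampling, on every input, and by how much.

\paragraph{Contributions} For each fixed $k\ge3$, we
\begin{enumerate}
\item construct a linear sketch that estimates the order-$k$ correlation of arbitrary real data at all lags (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper});
\item prove that for bounded data its size is optimal among all one-pass algorithms, up to subpolynomial factors (Theorem~\ref{thm:lower}); and
\item show that subsampling needs polynomially more storage, whatever the sampling pattern and the post-processing (Proposition~\ref{prop:sub}).
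\end{enumerate}
The first item is the main one.

\paragraph{Background}
Polyspectra are classical~\cite{Bri}. The established way to obtain all lags from few measurements is to sample on a set that contains every lag pattern, such as a sparse ruler for $k=2$~\cite{Rom} or a multi-level nested array for higher orders~\cite{PV}. Such a set has at least of order $T^{1-1/k}$ points. For second-order shift problems, sampling Fourier coefficients can do much better~\cite{CM,Uz}. For $k\ge3$ we know of no earlier method that improves on the exponent $1-1/k$ for arbitrary data.

Our construction borrows several ideas. Modulating and aliasing a signal is standard in sparse Fourier transforms~\cite{HIKP}, and correcting a coarse estimate level by level resembles recursive sketching~\cite{BO}. The decoder uses least squares with a nuclear-norm constraint, analyzed in the manner of~\cite{KLT}. Bounds for random sums of matchings play a similar role in work on locally decodable codes and arithmetic progressions~\cite{BG}. The lower bound is a relative of those for hidden matchings and hypermatchings~\cite{GKKRW,VY}. Those use fully random matchings, and we have only shifts. We therefore adapt the entropy argument of Gavinsky~\cite{Gav}, who treated two shifted strings.

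\section{Sketching}\label{sec:sketching}

The data form a matrix $\X\in\R^{T\times N}$, $T\ge2$, whose entry $x(t,i)$ belongs to time $0\le t<T$ and to particle or grid point $i$. Set $x(t,i)=0$ at other times. For integer lags $\tau=(\tau_1,\dots,\tau_k)$ with $\tau_1=0$, the sample correlation of order $k$ is
\begin{equation}\label{eq:R}
R_\tau=\frac1{NT}\sum_{i=1}^N\sum_{t}\prod_{j=1}^k x(t+\tau_j,i).
\end{equation}
A \emph{one-pass algorithm} reads the rows of $\X$ in order and answers queries from its final memory state. It is \emph{$\eps$-accurate} if, for every $\X$ with entries in $[-1,1]$, with probability at least $2/3$ it estimates all the $R_\tau$ to within $\eps$. A \emph{linear sketch} stores a random linear image of $\X$, which can be accumulated as the simulation runs. A \emph{subsampling scheme} stores a set of entries chosen independently of their values.

The order $k\ge3$ is fixed, and constants $c,C>0$ depend only on $k$. Logarithms are to base two, and $[k]=\{1,\dots,k\}$. We write $\|\cdot\|_p$ for entrywise norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm.

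\paragraph{Intuition}
Take one signal with entries $\pm T^{-1/2}$, so that a significant correlation sum has size $T^{1-k/2}$. From $m$ random projections we can form a copy of the signal with noise of variance about $1/m$ in each entry. Put $k$ independent copies into the correlation sum. The term made entirely of noise has variance $T/m^k$, and it is harmless only when $m\gg T^{1-1/k}$. This is no better than subsampling. Every other error term has variance $\mathcal O(m^{1-k})$, and is harmless as soon as $m\gg T^{1-1/(k-1)}$.

We remove the all-noise term in two steps. Along a line in the space of lags, the possible correlation functions lie near a thin convex set, and projecting onto it removes most of the noise. This handles a random point of the line. To reach a prescribed lag, we fold the signal onto a smaller domain. The folded correlation is the desired value plus values at random points of a few lines through that lag. We estimate and subtract those, and repeat until the signal is short enough to store.

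\paragraph{Guarantees}
Table~\ref{tab} summarizes the results. Its second row is the first with $k$ replaced by $k-1$.
\begin{table}[H]
\centering
\begin{tabular}{lcc}
\toprule
Method & $N=1$, $\eps\ge10/\sqrt T$ & $N\ge\eps^{-2}$\\
\midrule
Best subsampling scheme & $(T^{k-1}/\eps^2)^{1/k}$ & $\eps^{-2}\,T^{1-1/k}$\\
Our sketch, and best one-pass algorithm & $(T^{k-2}/\eps^2)^{1/(k-1)}$ & $\eps^{-2}\,T^{1-1/(k-1)}$\\
\bottomrule
\end{tabular}
\caption{Storage for $\eps$-accuracy, with $T\ge C$ and $\eps\le c$. Each entry is a lower bound up to a constant, and an upper bound up to a factor $2^{\mathcal O(\sqrt{\log T})}\operatorname{polylog}(N/\eps)$.}
\label{tab}
\end{table}

The building block is a matrix of random signs. We need two properties of it.

\begin{lemma}\label{lem:noise}
Let $p\ge\log n$ be a positive even integer, and let $\sketch$ be an $m\times n$ matrix of $2p$-wise independent uniform signs. Let $F\in\mathbb C^n$ have $\|F\|_2\le\rho$, and put $\sigma^2=2\rho^2/m$. Write the back-projection $\widetilde F=\frac1m\sketch^\top\sketch F$ as $F+Z$.
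\begin{enumerate}
\item[(i)] $\E Z=0$ and $\E ZZ^*\preceq\sigma^2\mathbf I$.
\item[(ii)] Let $\bB_1,\dots,\bB_n$ be square matrices of a common size at most $n$, with $\|\sum_t\bB_t\bB_t^*\|\le v^2$ and $\|\sum_t\bB_t^*\bB_t\|\le v^2$. Then, for an absolute constant $C_0$,
\[
\Big(\E\Big\|\sum_tZ(t)\bB_t\Big\|^p\Big)^{1/p}\le C_0\,p\,\sigma v.
\]
In particular, $\E|Z(t)|^p\le(C_0p\sigma)^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Z(t)=\frac1m\sum_i\sum_{u\ne t}\Omega_{it}\Omega_{iu}F(u)$, which has mean zero. For any $g\in\mathbb C^n$,
\[
\E\Big|\sum_tg(t)Z(t)\Big|^2=\frac1m\sum_{t<u}|g(t)F(u)+g(u)F(t)|^2\le\sigma^2\|g\|_2^2 .
\]
This is (i).

For (ii), put $\bQ=\sum_tZ(t)\bB_t$, and suppose first that the signs are fully independent. The decoupling inequality~\cite[Thm.~8.11]{FR} states that $\E\Phi(\sum_{i\ne j}\xi_i\xi_jy_{ij})\le\E\Phi(4\sum_{i,j}\xi_i\xi_j'y_{ij})$ for convex $\Phi$, vectors $y_{ij}$ and independent signs $\xi_i,\xi'_j$. Hence
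\[
\E\|\bQ\|^p\le\E\Big\|\frac4m\sum_{i,t}\Omega_{it}\,(\sketch'F)_i\,\bB_t\Big\|^p ,
\]
where $\sketch'$ is an independent copy. For $p\ge\log n$, the noncommutative Khintchine inequality~\cite{LP} bounds the $L^p$ norm of $\|\sum_i\xi_i\mathbf Y_i\|$ by $C\sqrt p\,\max(\|\sum\mathbf Y_i\mathbf Y_i^*\|,\|\sum\mathbf Y_i^*\mathbf Y_i\|)^{1/2}$. Given $\sketch'$, this bound is at most $C\sqrt p\,v\|\sketch'F\|_2/m$. By the scalar Khintchine inequality and Minkowski's inequality, $\|\sketch'F\|_2$ has $L^p$ norm at most $\rho\sqrt{pm}$. This gives (ii) for independent signs.

Finally, $\|\bQ\|^p\le\operatorname{tr}(\bQ\bQ^*)^{p/2}\le2^p\|\bQ\|^p$. The trace is a polynomial of degree $2p$ in the signs, so its mean is unchanged under $2p$-wise independence.
\end{proof}

\section{Approximating Higher-Order Correlations with Sketching}

\paragraph{From time to a vector space}
Folding needs a group with many subgroups. Let $h=\lceil\sqrt{\log T}\rceil$, and take a prime $q$ between $2^{h+1}$ and $2^{h+2}$. Write each time with $h$ digits in base $2^h$, and label the particles by distinct vectors of length $\lceil\log_qN\rceil$ over $\F_q$. This places the pairs $(t,i)$ in
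\[
G=\F_q^D,\qquad D=h+\lceil\log_qN\rceil .
\]
Let $f:G\to\R$ equal $x(t,i)$ at these points and zero elsewhere. For $a\in G^k$ put
\[
\Lambda(a)=\sum_{u\in G}\prod_{j=1}^kf(u+a_j).
\]

For an integer $s$, consider the integer vectors $(\alpha_0,\dots,\alpha_{h-1})$ with $|\alpha_l|<2^h$ and $\sum_l\alpha_l2^{hl}=s$. Let $\mathcal D(s)\subset G$ consist of these vectors, padded by zeros in the particle coordinates. Given the lower digits, each $\alpha_l$ has at most two possible values. So $|\mathcal D(s)|\le2^h$, and also $\mathcal D(0)=\{0\}$.

Since $q>2^{h+1}$, the difference of two digit vectors is determined by its residue modulo $q$. Two data points therefore differ by an element of $\mathcal D(s)$ exactly when they have the same particle and their times differ by $s$. Hence
\begin{equation}\label{eq:digits}
NT\,R_\tau=\sum_{a\in\mathcal D(\tau_1)\times\dots\times\mathcal D(\tau_k)}\Lambda(a),
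\end{equation}
a sum of at most $2^{hk}$ terms. It is enough to estimate $\Lambda$.

\paragraph{Folding}
Draw independent uniform characters $\chi_1,\dots,\chi_{k-1}$ of $G$, and define $\chi_k$ by $\chi_1\cdots\chi_k=1$. Any $k-1$ of the $k$ characters are independent and uniform.

Independently, build subspaces $\{0\}=H_0\subset H_1\subset\cdots$ as follows. Given $H_\ell$, draw a uniform nonzero element $d_\ell$ of the quotient $G_\ell=G/H_\ell$, and let $H_{\ell+1}/H_\ell$ be its span. Then $H_\ell$ is a uniform subspace of dimension $\ell$. For a coset $t\in G_\ell$, and for $a\in G_\ell^k$, define
\[
F_j^\ell(t)=\sum_{u\in t}\chi_j(u)f(u),\qquad
\Lambda_\ell(a)=\sum_{t\in G_\ell}\prod_{j=1}^kF_j^\ell(t+a_j).
\]
We use the same letter for an element and its image in a quotient.

Since the characters multiply to one, $\Lambda_0(a)=\Lambda(a)\prod_j\chi_j(a_j)$. Expanding the product in $\Lambda_{\ell+1}$ gives a sum over $k$-tuples in $G_\ell$ that differ by multiples of $d_\ell$:
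\[
\Lambda_{\ell+1}(a)=\sum_{\lambda\in\F_q^k,\ \lambda_1=0}\Lambda_\ell(a+\lambda d_\ell),
\qquad a+\lambda d:=(a_j+\lambda_jd)_{j\in[k]} .
\]
Fix an integer $m\ge1$, and let $L\le D$ be the first level with $|G_L|\le m$. Telescoping yields the exact identity
\begin{equation}\label{eq:tele}
\Lambda(a)\prod_j\chi_j(a_j)=\Lambda_L(a)-\sum_{\ell<L}\ \sum_{\lambda\ne0,\ \lambda_1=0}\Lambda_\ell(a+\lambda d_\ell).
\end{equation}

The folded signals may have large entries. The next lemma shows that those of different signals seldom coincide.

\begin{lemma}\label{lem:fold}
Suppose $\|f\|_2\le1$, and put $V=m^{1-k}+m^{-1}\|f\|_{2k-2}^{2k-2}$. Then $\E\|F_j^\ell\|_2^2\le1$. If $\ell<L$ and $\emptyset\ne B\subsetneq[k]$, then for any offsets $s_j\in G_\ell$ chosen independently of the characters,
\[
m^{|B|-k}\,\E\sum_{t\in G_\ell}\prod_{j\in B}|F_j^\ell(t+s_j)|^2\le Cq^{k^2}V .
\]
\end{lemma}

\begin{proof}
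Given $H_\ell$, orthogonality of characters shows that $\E|F_j^\ell(t)|^2=\mu(t):=\sum_{u\in t}f(u)^2$. This gives the first claim.

Let $b=|B|$. The characters indexed by $B$ are independent, so the conditional mean of the sum is $\sum_t\prod_{j\in B}\mu(t+s_j)$. By H\"older's inequality this is at most $\sum_t\mu(t)^b$. Next,
\[
\E\sum_t\mu(t)^b=\sum_{u_1,\dots,u_b\in G}\mathbb P(u_1\equiv\dots\equiv u_b \bmod H_\ell)\prod_if(u_i)^2 .
\]
If the points span an affine space of dimension $r$, the probability is at most $|G_\ell|^{-r}\le m^{-r}$.

At the cost of a factor $b!$, assume that $|f(u_1)|$ is the largest value and that $u_1,\dots,u_{r+1}$ form an affine basis. Each remaining point has at most $q^r$ positions, and its factor is at most $f(u_1)^2$. Summing freely over $u_2,\dots,u_{r+1}$ gives
\[
m^{b-k}\,\E\sum_t\mu(t)^b\le b!\,q^{k^2}\sum_{r=0}^{b-1}\sum_{u\in G}m^{(b-r)-k}f(u)^{2(b-r)} .
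\]
The sequence $m^{e-k}f(u)^{2e}$, $1\le e\le k-1$, is geometric. Each term is therefore at most the sum of the first and the last, and summing those over $u$ gives at most $V$.
\end{proof}

\paragraph{Estimation along a line}
In \eqref{eq:tele}, the direction $d_\ell$ is drawn after the signals $F_j^\ell$ are fixed. So we only need estimates that are good on average over $d$.

\begin{lemma}\label{lem:line}
Let $F_1,\dots,F_k$ be complex functions on an $\F_q$-vector space with $n$ elements, with $\|F_j\|_2\le\rho$. Let $\widetilde F_j=F_j+Z_j$ be independent back-projections as in Lemma~\ref{lem:noise}. Fix offsets $a_1,\dots,a_k$ and a non-constant $\lambda\in\F_q^k$. Abbreviate $t_j=t+a_j+\lambda_jd$, and put
\[
g(d)=\sum_t\prod_{j=1}^kF_j(t_j).
\]
From $\rho$ and the $\widetilde F_j$ one can compute an estimate $\widehat g$ such that
\begin{equation}\label{eq:line}
\frac1n\,\E\|\widehat g-g\|_2^2\le C\rho^2(p\sigma)^{2k-2}
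+C\sum_{\emptyset\ne B\subsetneq[k]}\frac{\sigma^{2(k-|B|)}}{n}\sum_{d,t}\prod_{j\in B}|F_j(t_j)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Relabel so that $\lambda_1\ne\lambda_2$.

\emph{The estimator.} Put $\omega=2(C_0p\sigma)^{k-2}$, and let $\clip$ be the projection of $\mathbb C$ onto the disk of radius $\omega$. Define weights
\[
w_0(t,d)=\prod_{j\ge3}\widetilde F_j(t_j),\qquad w=\clip w_0 .
\]
Let $\bA_d$ be the $n\times n$ matrix with entry $w(t,d)$ in position $(t_1,t_2)$ for each $t$, and zeros elsewhere. It is a weighted permutation matrix, so $\|\bA_d\|\le\omega$. Define a linear map and a compact convex set by
\[
\mathcal A(\bP)(d)=\sum_{u,v}\bA_d(u,v)\bP(u,v),\qquad
\mathcal K=\{\mathcal A(\bP):\|\bP\|_*\le\rho^2\}.
\]
Let $y=\mathcal A(\widetilde F_1\widetilde F_2^\top)$, and let $\Pi y$ be its Euclidean projection onto $\mathcal K$. The estimate is the plug-in value with the residual of this projection removed:
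\[
\widehat g(d)=\sum_t\prod_{j=1}^k\widetilde F_j(t_j)-(y-\Pi y)(d).
\]

\emph{The error terms.} Write $y=y_0+\eta+\nu$, where
\[
y_0=\mathcal A(F_1F_2^\top)\in\mathcal K,\qquad
\eta=\mathcal A(Z_1F_2^\top+F_1Z_2^\top),\qquad
\nu=\mathcal A(Z_1Z_2^\top).
\]
Put $\Delta=\Pi y-y_0$ and $\zeta(t,d)=\prod_{j\ge3}Z_j(t_j)$. Expanding the plug-in value gives
\begin{equation}\label{eq:four}
\widehat g-g=\beta+\kappa-\eta+\Delta,
\end{equation}
with
\[
\beta(d)=\sum_{\emptyset\ne B\subsetneq[k]}\sum_t\prod_{j\in B}F_j(t_j)\prod_{j\notin B}Z_j(t_j),\qquad
\kappa(d)=\sum_tZ_1(t_1)Z_2(t_2)\,(\zeta-w)(t,d).
\]

\emph{The first three terms.} For fixed $d$, any vector $\phi$ and any nonempty $S\subset[k]$,
\begin{equation}\label{eq:prod}
\E\Big|\sum_t\phi(t)\prod_{j\in S}Z_j(t_j)\Big|^2\le\sigma^{2|S|}\|\phi\|_2^2 .
\end{equation}
Indeed, the covariance matrix of these products is a principal submatrix of $\bigotimes_{j\in S}\E Z_jZ_j^*\preceq\sigma^{2|S|}\mathbf I$. By \eqref{eq:prod}, $\frac1n\E\|\beta\|_2^2$ is bounded by the second term of \eqref{eq:line}.

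The weights $w$ and $\zeta$ are independent of $Z_1,Z_2$. Conditioning on them and applying \eqref{eq:prod} gives
\[
\E|\eta(d)|^2\le4\rho^2\sigma^2\omega^2,\qquad
\E|\kappa(d)|^2\le\sigma^4\sum_t\E|(\zeta-w)(t,d)|^2 .
\]
Clipping is a contraction, so $|\zeta-w|\le|\zeta-\clip\zeta|+|\zeta-w_0|$. Lemma~\ref{lem:noise} and independence give
\begin{align*}
\E|\zeta-\clip\zeta|^2&\le\omega^{2-p}\,\E|\zeta|^p\le2^{-p}\omega^2\le\omega^2/n,\\
\E|\zeta-w_0|^2&\le C\sum_{\emptyset\ne B\subset\{3,\dots,k\}}\sigma^{2(k-2-|B|)}\prod_{j\in B}|F_j(t_j)|^2 .
\end{align*}
As $\sigma^2\le2\rho^2$, both $\eta$ and $\kappa$ obey the bound in \eqref{eq:line}.

\emph{The projection error.} Condition on $Z_3,\dots,Z_k$, which fixes $\mathcal A$. Put $\bQ=\sum_d\overline{\nu(d)}\bA_d$. The vector $\Delta$ is the image under $\mathcal A$ of a matrix of nuclear norm at most $2\rho^2$. The variational inequality for the projection, followed by duality of the nuclear and operator norms, gives
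\[
\|\Delta\|_2^2\le\operatorname{Re}\langle y-y_0,\Delta\rangle\le\|\eta\|_2\|\Delta\|_2+2\rho^2\|\bQ\| .
\]
Therefore
\begin{equation}\label{eq:proj}
\|\Delta\|_2^2\le\|\eta\|_2^2+4\rho^2\|\bQ\| .
\end{equation}

We bound $\|\bQ\|$ by using Lemma~\ref{lem:noise}(ii) twice. Define $\bM_v(d,u)=\bA_d(u,v)$ and $\bM=\sum_vZ_2(v)\bM_v$, so that $\nu=\bM Z_1$. A nonzero entry of $\bM_v$ requires
\[
v-u=a_2-a_1+(\lambda_2-\lambda_1)d .
\]
Since $\lambda_1\ne\lambda_2$, each $\bM_v$ is also a weighted permutation matrix of norm at most $\omega$. Hence
\[
\E\|\bM\|\le C_0p\sigma\omega\sqrt n .
\]
Now fix $Z_2$ as well. We have $\bQ=\sum_u\overline{Z_1(u)}\bB_u$ with $\bB_u=\sum_d\overline{\bM(d,u)}\bA_d$. For every unit vector $\phi$,
\[
\sum_u\|\bB_u\phi\|_2^2\le\|\bM\|^2\sum_d\|\bA_d\phi\|_2^2\le\|\bM\|^2n\omega^2 ,
\]
and the same holds for the adjoints. Apply Lemma~\ref{lem:noise}(ii) to $\overline{F_1}$, whose noise is $\overline{Z_1}$, and average over $Z_2$. This gives $\E\|\bQ\|\le(C_0p\sigma\omega)^2n$.

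By \eqref{eq:proj}, $\frac1n\E\|\Delta\|_2^2\le C\rho^2(p\sigma\omega)^2$, which has the form of the first term in \eqref{eq:line}. All four terms of \eqref{eq:four} are now bounded.
\end{proof}

\section{Theoretical Guarantees}

Algorithm~\ref{alg} combines these pieces. Take $p$ to be the least even integer with $p\ge\log|G|$. Index the columns of the level-$\ell$ sign matrices by $G_\ell$, in an order that depends only on $H_\ell$.

\begin{algorithm}[ht]
\caption{One copy of the sketch, for data scaled so that $\|f\|_2\le1$.}\label{alg}
\begin{algorithmic}[1]
\State Draw the characters $\chi_j$ and the subspaces $H_\ell$
\State Draw independent $m\times|G_\ell|$ sign matrices $\sketch_j^\ell$ for $j\in[k]$, $\ell<L$ \Comment{as in Lemma~\ref{lem:noise}}
\For{each entry $x(t,i)$ produced by the simulation}
\State Add its contribution to every $\sketch_j^\ell F_j^\ell$ and every $F_j^L$, then discard it
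\EndFor
\Statex \textbf{Query} $a\in G^k$:
\State Compute $\Lambda_L(a)$ from the stored $F_j^L$
\State Estimate each $\Lambda_\ell(a+\lambda d_\ell)$ by $\widehat g(d_\ell)$ from Lemma~\ref{lem:line}, with $\rho^2=20kD$
\State Solve \eqref{eq:tele} for $\Lambda(a)$ and return the real part
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Put $\Gamma=\big(2^{\sqrt{\log T}}\log(2N)\big)^{C}$. For every integer $m\ge1$ and $0<\delta<1$ there is a linear sketch with at most $m\Gamma\log(2/\delta)$ measurements, and coefficients in $\{0,\pm1\}$, with the following property. For every $\X\in\R^{T\times N}$, with probability at least $1-\delta$, its estimates satisfy
\begin{equation}\label{eq:main}
NT\,\max_\tau|\widehat R_\tau-R_\tau|\le
\frac{\|\X\|_2^{k}}{m^{(k-1)/2}}+\frac{\|\X\|_2\,\|\X\|_{2k-2}^{k-1}}{m^{1/2}} .
\end{equation}
The sketching matrix is described by $\Gamma\log(2/\delta)$ bits. Each $\widehat R_\tau$ is obtained from at most $\Gamma\log(2/\delta)$ convex problems of size polynomial in $NT$.
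\end{theorem}

\begin{proof}
Suppose first that $\|f\|_2\le1$, and fix $a$. Let $\mathcal E_\ell$ be the event that $\|F_j^\ell\|_2\le\rho$ for all $j$. By Lemma~\ref{lem:fold} and Markov's inequality, all the $\mathcal E_\ell$ with $\ell<L$ hold with probability at least $0.95$.

Consider one term $(\ell,\lambda)$ of \eqref{eq:tele}. The event $\mathcal E_\ell$ and the functions $g,\widehat g$ are determined by $H_\ell$, the characters and the level-$\ell$ sign matrices. Given these, $d_\ell$ is uniform on $G_\ell\setminus\{0\}$. So the mean squared error at $d_\ell$ is at most twice its average over $G_\ell$.

Apply Lemma~\ref{lem:line} on $\mathcal E_\ell$, and bound the expectation of its right side by Lemma~\ref{lem:fold}. Since $\sigma^2=40kD/m$ and $p=\mathcal O(D\log q)$, we obtain
\[
\E\big[\mathbf 1_{\mathcal E_\ell}\,|\widehat g(d_\ell)-g(d_\ell)|^2\big]\le(qD)^{C}V .
\]
There are at most $Dq^{k-1}$ terms. By the triangle inequality and Markov's inequality, Algorithm~\ref{alg} has error at most $(qD)^{C}\sqrt V$ with probability at least $0.9$, for a larger $C$.

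The median of $\mathcal O(\log|G|+\log(2/\delta))$ independent copies achieves this for all $a\in G^k$ with probability $1-\delta/2$. By \eqref{eq:digits}, the error in $NTR_\tau$ is then at most $2^{hk}(qD)^C\sqrt V$ for every $\tau$.

For general data, $\mathcal O(\log(2/\delta))$ further sign measurements give a number $\gamma$ between $\|\X\|_2$ and $2\|\X\|_2$, with probability $1-\delta/2$~\cite{AMS}. If $\gamma=0$, output zero. Otherwise decode the sketch of $\X/\gamma$ and multiply by $\gamma^k$. This gives \eqref{eq:main} up to a factor $K=2^{k(h+1)}(qD)^C$. Running the construction with $\lceil K^2m\rceil$ in place of $m$ removes the factor.

A copy with parameter $m'$ stores at most $k(D+1)m'$ linear forms. Their coefficients are zero or $\pm$ a $q$th root of unity. Grouping by the root splits each form into $q$ forms with coefficients in $\{0,\pm1\}$. Since $2^hqD\le2^{\mathcal O(\sqrt{\log T})}\log(2N)$, the count of measurements follows.

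Sign matrices occur only when $m'<|G|$, so each has a seed of $\mathcal O(p\log|G|)$ bits. The characters and subspaces take $\mathcal O(D^2\log q)$ bits. Finally, each convex problem involves matrices of side at most $|G|\le\Gamma NT$.
\end{proof}

\begin{corollary}\label{cor:upper}
There is an $\eps$-accurate one-pass algorithm whose memory in bits is at most $2^{\mathcal O(\sqrt{\log T})}\operatorname{polylog}(2N/\eps)$ times
\[
(T^{k-2}/\eps^2)^{1/(k-1)}\quad\text{if }N=1\text{ and }\eps\ge T^{-1/2},
\qquad\qquad
\eps^{-2}\,T^{1-1/(k-1)}\quad\text{for any }N .
\]
\end{corollary}

\begin{proof}
For entries in $[-1,1]$, \eqref{eq:main} bounds the error in $R_\tau$ by $(NT)^{k/2-1}m^{-(k-1)/2}+m^{-1/2}$. This is at most $\eps/3$ when
\[
m\ge C\big((NT)^{k-2}/\eps^2\big)^{1/(k-1)}+C\eps^{-2}.
\]
If $N=1$ and $\eps\ge T^{-1/2}$, the first term dominates.

For general $N$, first draw $N'=\mathcal O(\eps^{-2}\log T)$ particles with replacement. By Hoeffding's inequality and a union bound over the lags, with probability $0.9$ this changes no $R_\tau$ by more than $\eps/3$. Putting $N'$ in place of $N$ gives the second bound.

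To count bits, round each entry toward zero to a multiple of $1/\lceil3k/\eps\rceil$. This changes $R_\tau$ by at most $\eps/3$. After scaling, every measurement is an integer with $\mathcal O(\log(T/\eps))$ bits. Take $\delta=0.1$.
\end{proof}

\begin{remark}[Unbounded data]
For $N=1$ we have $\|\X\|_2\le T^{1/2-1/k}\|\X\|_k$ and $\|\X\|_{2k-2}\le\|\X\|_k$. Thus, for fixed $\eps$, the same $T^{1-1/(k-1)+o(1)}$ measurements give error $\eps\cdot\frac1T\sum_t|x(t,1)|^k$ on every real signal. This includes signals dominated by a few short pulses, which subsampling misses.
\end{remark}

\begin{remark}[Polyspectra]
The sample polyspectrum is $\sum_\tau R_\tau\exp(-\mathrm i\sum_{j\ge2}\omega_j\tau_j)$. Its integral over a box in $[-\pi,\pi]^{k-1}$ is a combination of the $R_\tau$ with coefficients at most $C\prod_j(1+|\tau_j|)^{-1}$. An $\eps$-accurate sketch therefore gives the integrals over all boxes to within $C\eps\log^{k-1}T$. Frequency bands can be chosen after the simulation has ended.
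\end{remark}

\section{Lower Bounds}

All lower bounds use one family of signals. Put $r=k-1$ and $n=\lfloor T/(4k)\rfloor$, and fix $0<\theta\le1$. Draw the following independently:
\begin{itemize}
\item uniform strings $x_1,\dots,x_r\in\{\pm1\}^{\Z_n}$, viewed together as $x\in\{\pm1\}^{[r]\times\Z_n}$;
\item uniform offsets $a_2,\dots,a_k\in\{0,\dots,n-1\}$, with $a_1=0$;
\item a uniform subset $S\subset[r]\times\Z_n$ and a uniform sign $b$;
\item independent signs $\xi_t$, $t\in\Z_n$, of mean $\theta$.
\end{itemize}
The sets $e_t=\{(j,t+a_j):j\in[r]\}$ are disjoint. Write $x^e$ for the product of the entries of $x$ in $e$. Put
\[
E=\{t:e_t\subset S\},\qquad y(t)=\mathbf 1_E(t)\,b\,\xi_t\,x^{e_t}.
\]
The signal is the concatenation
\[
x_1,\quad x_2,\ x_2,\quad\dots,\quad x_r,\ x_r,\quad a_k\text{ zeros},\quad y,
\]
followed by zeros. The query has lags $\tau_j=(2j-3)n+a_j$ for $j\ge2$, all below $T/2$. Only the times $0\le t<n$ contribute to \eqref{eq:R}, and
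\begin{equation}\label{eq:hard}
T\,R_\tau=\sum_tx^{e_t}y(t)=b\sum_{t\in E}\xi_t .
\end{equation}
Given $b$, this has mean $b\,\theta n2^{-r}$ and variance at most $n$.

\subsection{One-pass algorithms}

Write $\Ent$ for entropy and $\MI$ for mutual information. We use two standard facts. First, a sign with mean $\mu$ has entropy at least $1-\mu^2$. Second, if $z$ is uniform on a subset of density $\alpha$ of a discrete cube, then
\begin{equation}\label{eq:level}
\sum_{|e|=r}(\E z^e)^2\le C\,(1+\log(1/\alpha))^r .
\end{equation}
This is the level-$r$ inequality~\cite[\S9.5]{OD} when $\alpha\le e^{-r/2}$, and follows from Parseval's identity otherwise.

\begin{lemma}\label{lem:info}
If $M$ is a function of $x$ with at most $2^s$ values, then
\[
\MI(b;M,a,y)\le C\theta^2(s+1)^r/n^{r-1}.
\]
\end{lemma}

\begin{proof}
The sign $b$ is independent of $(M,a,S)$, so it suffices to bound $\MI(b;y\mid M,a,S)$. Fix $a$ and $S$. For $t\in E$, the products $x^{e_u}$ with $u\in E\setminus\{t\}$ are determined by the restriction $x_{S\setminus e_t}$. The chain rule gives
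\begin{align*}
\MI(b;y\mid M)&\le|E|-\Ent\big((\xi_tx^{e_t})_{t\in E}\mid M\big)\\
&\le\sum_{t\in E}\Big(1-\Ent\big(\xi_tx^{e_t}\mid M,x_{S\setminus e_t}\big)\Big)
\le\theta^2\sum_{t:\,e_t\subset S}\E\Big[\E[x^{e_t}\mid M,x_{S\setminus e_t}]^2\Big].
\end{align*}

Now average over $a$ and $S$. Each $r$-element set $e$ occurs among the $e_t$ with probability at most $n^{1-r}$. The map $S\mapsto S\setminus e$ is a bijection from the sets containing $e$ to those disjoint from $e$, and all sets are equally likely. Thus
\[
\MI(b;y\mid M,a,S)\le\theta^2n^{1-r}\,\E\sum_{|e|=r,\ e\cap S=\emptyset}\E[x^e\mid M,S,x_S]^2 .
\]
The conditioning no longer depends on $e$. Given $M$, $S$ and $x_S$, the other entries of $x$ are uniform on a set of some density $\alpha$. Since $M$ has at most $2^s$ values, $\mathbb P(\alpha<2^{-s-u})\le2^{-u}$ for all $u\ge0$. By \eqref{eq:level}, the expectation is at most $C(s+1)^r$.
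\end{proof}

\begin{theorem}\label{thm:lower}
Let $T\ge C$ and $\eps\le c$. The memory of every $\eps$-accurate one-pass algorithm is at least
\[
c\,(T^{k-2}/\eps^2)^{1/(k-1)}\ \text{ bits if }N=1\text{ and }\eps\ge10/\sqrt T,
\qquad
c\,\eps^{-2}\,T^{1-1/(k-1)}\ \text{ bits if }N\ge\eps^{-2}.
\]
This holds even if the entries lie in $\{0,\pm1\}$, random bits are stored for free, and only one $\tau$ is queried at the end.
\end{theorem}

\begin{proof}
Let $M$ be the memory state, of $s$ bits, after the last copy of $x_r$.

\emph{One particle.} Take $\theta=2^k\eps T/n\le1$, so that \eqref{eq:hard} has mean $2\eps Tb$. By Chebyshev's inequality, $bR_\tau>\eps$ with probability at least $0.99$. The sign of the estimate therefore equals $b$ with probability at least $0.65$. Fix the algorithm's random bits so that this remains true. The estimate is then a function of $(M,a,y)$, and Fano's inequality gives $\MI(b;M,a,y)\ge c$. Lemma~\ref{lem:info} yields the claim.

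\emph{Many particles.} We show that the algorithm solves about $\eps^{-2}$ instances at once. Let $J$ be the largest even integer below $c_1\eps^{-2}$, for a small constant $c_1$. Take $\theta=1$, and draw $J$ signals with common $a,S$ and independent $x^i,b_i$. Give each signal to $\lfloor N/J\rfloor$ particles, and let any remaining particles be zero.

Choose a uniform set $\mathcal I\subset[J]$ of size $J/2$, and uniform signs $\gamma_i$ for $i\in\mathcal I$. Replace the last block $y^i$ by $\gamma_iy^i$ for $i\in\mathcal I$, and by zero otherwise. By \eqref{eq:hard}, an $\eps$-accurate answer determines
\[
Y=\sum_{i\in\mathcal I}\gamma_ib_i
\]
to within $2\eps JT/|E|$. With probability tending to one as $T$ grows, $|E|\ge2^{-k}n$. The error is then at most $\sqrt J/100$, if $c_1$ is small.

Clip the estimate of $Y$ at a large constant times $\sqrt J$. Then make the failure probability a sufficiently small constant by taking a median of independent runs, which multiplies $s$ by a constant. Since $\E Y^4\le J^2$, the resulting estimate satisfies $\E(\widehat Y-Y)^2\le J/1000$. Fix the algorithm's random bits so that this remains true.

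The state $M$ does not depend on $\gamma$. Hence $\widehat b_i=\mathbb E_\gamma[\gamma_i\widehat Y]$ is a function of $M$, $a$, $\mathcal I$ and $(y^j)_{j\in\mathcal I}$. Bessel's inequality gives $\E\sum_{i\in\mathcal I}(\widehat b_i-b_i)^2\le J/1000$. For a uniform $i\in\mathcal I$, the sign of $\widehat b_i$ is therefore $b_i$ with probability at least $0.99$.

Put $U=(i,\mathcal I,(x^j)_{j\in\mathcal I\setminus\{i\}})$. Expand $\MI(x^1,\dots,x^J;M)\le s$ by the chain rule in a uniformly random order. The $x^j$ are independent, so the averaged terms are nondecreasing. The term in position $J/2$ is thus
\[
\MI(x^i;M\mid U)\le2s/J .
\]
By~\cite{HJMR}, a random message that has mutual information $\iota$ with the sender's input can be simulated exactly, using shared randomness, with $\mathcal O(\iota+1)$ bits on average. Treat $U$ as shared randomness, and truncate the simulation by Markov's inequality. This gives a message about $x^i$ of $\mathcal O(s/J+1)$ bits that reproduces $M$ except with probability $0.01$.

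A receiver holding $U$, $a$ and $y^i$ knows $E$, and can generate the other $y^j$, $j\in\mathcal I$. It therefore finds $b_i$ with probability at least $0.98$. Fix all auxiliary randomness and apply Fano's inequality and Lemma~\ref{lem:info}. We get $s/J+1\ge c\,n^{1-1/r}$, which is the claim for large $T$.
\end{proof}

\subsection{Baseline methods}

The next result covers time subsampling, particle subsampling, entrywise subsampling, rulers and nested arrays, with arbitrary post-processing.

\begin{proposition}\label{prop:sub}
Let $T\ge C$ and $\eps\le c$. An $\eps$-accurate subsampling scheme must store at least $c\,(T^{k-1}/\eps^2)^{1/k}$ entries if $N=1$ and $\eps\ge10/\sqrt T$, and at least $c\,\eps^{-2}T^{1-1/k}$ entries if $N\ge\eps^{-2}$. Both bounds are attained up to a factor $\mathcal O(\log T)$.
\end{proposition}

\begin{proof}
For the lower bounds we may fix the sampled set, of size $m$. Call $t$ \emph{observed} if $y(t)$ and a copy of each entry in $e_t$ are sampled. The offsets $a_2,\dots,a_k$ are independent, so the expected number of observed $t$ is at most $m(m/n)^{k-1}$.

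Given $a$, $S$ and $b$, the groups $(x_{e_t},y(t))$ are independent. A group with a missing entry has a law that does not depend on $b$, and a complete group carries at most $\theta^2$ bits about $b$. For one particle, take $\theta$ as in Theorem~\ref{thm:lower}. Fano's inequality then requires $\theta^2m^k/n^{k-1}\ge c$.

For $N\ge\eps^{-2}$, take $\theta=1$ and common $a,S$. Give particle $i$ its own $x^i$ and its own sign $b_i$ of mean $C\eps b$, independently given $b$. For large $C$, \eqref{eq:hard} and Chebyshev's inequality give $bR_\tau>\eps$ with probability $0.99$. A particle with $m_i$ samples has an observed $t$ with probability at most
\[
\min(1,m_i^k/n^{k-1})\le m_i/n^{1-1/k}.
\]
In that case it reveals at most $b_i$, which carries at most $C^2\eps^2$ bits about $b$. Otherwise it reveals nothing. Hence $\eps^2m/n^{1-1/k}\ge c$.

For the upper bounds, draw $k$ independent subsets of the times, each at rate $\pi$. Use the $j$th subset for the $j$th factor in \eqref{eq:R}, and rescale by $\pi^{-k}$. For one particle this is unbiased with variance at most $1/(\pi^kT)$, so $\pi=\min(1,C(\eps^2T)^{-1/k})$ suffices. For many particles, take $\pi=T^{-1/k}$ and average over $\mathcal O(\eps^{-2})$ random particles with independent subsets. In both cases, a median of $\mathcal O(\log T)$ copies covers all lags.
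\end{proof}

\section{Conclusions}
Sketching keeps its advantage over subsampling at every order, and the advantage is exactly one order. Up to subpolynomial factors, a linear sketch is as good as any algorithm that sees the simulation once. The results concern storage. We have run no experiments, and the overhead $\Gamma$ and the convex programs are too costly for the construction to be practical as it stands. Two questions remain: whether $\Gamma$ can be made polylogarithmic, and whether decoding can be done in nearly linear time.

\end{document}
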